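# Strong Consistency of Nearest Neighbor Regression with Bounded Censored Responses: an Exact Criterion at Continuity Points for All Nonrandom Probability Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a bounded lifetime with covariate $X\in R^d$, and estimate $m(x)=E(Y|X=x)$ by giving the weight $V_{ni}$ to the $i$-th nearest neighbor of $x$. Devroye and Chen gave sufficient conditions on the weights for strong consistency. Zheng extended Chen's theorem to independent censoring whose support reaches beyond that of $Y$.

In this model, with or without censoring, we determine all nonrandom arrays of probability weights that are strongly consistent at the continuity points of $m$. No monotonicity in $i$ or regularity in $n$ is assumed. The weights must concentrate on ranks $o(n)$, and must be asymptotically mixtures of plain averages over a family of rank sets of subexponential growth. Here a set $S$ is counted again whenever $\lfloor(\max S)\log n\rfloor$ changes.

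At Lebesgue points, we determine all such arrays whose error probabilities decrease faster than every power of $n$. Under a weakened form of Chen's spreading condition, the first criterion is also necessary and sufficient for strong consistency at almost every $x$.

---

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $R^d\times R$, let $\mu$ be the law of $X$, and put $m(x)=E(Y|X=x)$. Fix a norm and a point $x$ in the support of $\mu$. Let $R_1(n),\dots,R_n(n)$ list $1,\dots,n$ in increasing order of $D_j=\|X_j-x\|$, with ties broken by indices. The nearest neighbor estimate of Stone [1] is

$$m_n(x)=\sum_{i=1}^nV_{ni}Y_{R_i(n)}=\sum_{j=1}^nW_{nj}Y_j .\tag{1}$$

Throughout, $V_n=(V_{n1},\dots,V_{nn})$ is a nonrandom probability vector, extended by zeros, and $V_n(S)=\sum_{i\in S}V_{ni}$.

For bounded $Y$, Devroye [2] proved that $m_n(x)\to m(x)$ a.s. for $\mu$-almost every $x$ if $\max_{i\le k}V_{ni}=O(1/k)$, where $k=k_n$ satisfies

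(A) $k/n\to0$, $k/\log n\to\infty$ and $V_n(i>k)\to0$.

Chen [3] replaced these assumptions by the following two, labelled as in [4]:

(B2) (A) holds and $\sum_{i\le k}V_{ni}^2=o(1/\log n)$;

(B3) $\lim_{p\to0}\sup_n\max_{|S|\le pk}V_n(S)=0$.

Zheng [4] carried Chen's theorem over to censored data.

These conditions are only sufficient. The closest converse results known to us are those of Devroye [5]; see also [6, Chapter 11]. They give the almost sure threshold $k_n/\log\log n\to\infty$ under regularity assumptions on the weights and on $k_n$. Later work treats equal weights with integrable responses [7], and the integrated error [8, 9, 10]. Here we look for the exact condition on an arbitrary array. It must take account of the sizes of the weights, their positions, and the way they change with $n$.

We use the censoring model of [4]. One observes $X_i$, $Z_i=\min(Y_i,t_i)$ and $\delta_i=I(Y_i\le t_i)$. The $t_i$ are i.i.d., independent of all $(X_j,Y_j)$, with continuous distribution function $G$ and $G(0)=0$. Call the law of $(X,Y)$ *admissible* if $0\le Y\le\tau$ for some $\tau$ with $G(\tau)<1$. Fix any pair $\varphi_1,\varphi_2$ of Zheng's class. That is, they are continuous on $\{y\ge0:G(y)<1\}$ and satisfy there

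$$[1-G(y)]\varphi_1(y)+\int_0^y\varphi_2\,dG=y .$$

Then $Y_i^*=\delta_i\varphi_1(Z_i)+(1-\delta_i)\varphi_2(Z_i)$ is bounded and $E(Y_i^*|X_i,Y_i)=Y_i$. Put

$$m_n^*(x)=\sum_{i=1}^nV_{ni}Y^*_{R_i(n)} .\tag{2}$$

We also allow $t_i=\infty$ and $Y_i^*=Y_i$, so that (1) is a special case.

Our criterion uses the following notions. For a nonempty finite set $S$ of ranks, let $u_S$ be the uniform probability vector on $S$. A *marked set* is a pair $(S,h)$ with $h$ an integer. It is *alive at $n$* if

$$\max S\le n\quad\text{and}\quad\lfloor(\max S)\log n\rfloor=h .$$

A family $\mathcal S$ of marked sets is *thin* if

$$\sum_{(S,h)\in\mathcal S}e^{-\varepsilon|S|}<\infty\quad\text{for every }\varepsilon>0 .$$

Equivalently, the number of its members with $|S|\le s$ is finite and at most $e^{o(s)}$. The two main conditions are:

**(C1)** $V_n(i>k_n)\to0$ for some integers $k_n=o(n)$.

**(C2)** For some thin family $\mathcal S$, the $\ell^1$ distance from $V_n$ to the convex hull of $\{u_S:(S,h)\in\mathcal S\text{ is alive at }n\}$ tends to $0$.

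The mark reflects the fact that the list of the first $k$ neighbors changes about once while $\log n$ increases by $1/k$. The series is analogous to Hill's sufficient condition [11] for almost sure summability of a fixed sequence of coin tosses.

For discontinuous $m$ we need a substitute for (B3). Put $I_b=\{2^b,\dots,2^{b+1}-1\}$ and $w_{nb}=V_n(I_b)$. Let $\ell_{nb}$ be the largest of $1,2,4,\dots$ with

$$\ell_{nb}^2\le\max\Big\{1,\ \frac{2^b}{1+w_{nb}\log n}\Big\}.$$

Cut the block $I_b$ into consecutive *cells* of $\ell_{nb}$ ranks. Let $C_n(p)$ be the largest $V_n$-weight of a union of cells containing at most a fraction $p$ of the cells of each block. The further conditions are:

**(C3)** $\lim_{p\to0}\limsup_nC_n(p)=0$.

**(C4)** $V_n(i\le M\log n)\to0$ for every $M$.

The blocks that meet $[1,k]$ contain fewer than $2k$ ranks. Hence (A) and (B3) imply (C1), (C3) and (C4).

Theorem 1 shows that (C1) and (C2) characterize strong consistency at continuity points. Theorems 2 and 3 treat Lebesgue points, and Theorem 4 treats unknown $G$. We do not characterize almost sure convergence at discontinuity points for arrays that violate (C3). We first illustrate the conditions.

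**Example 1** Let $V_n$ be uniform on the window $\{k+1,\dots,k+s\}$, where $s=\lceil(\log n)^\alpha\rceil$, $k=\lceil\exp((\log n)^\beta)\rceil$ and $0<\alpha,\beta<1$. Then (B2) always fails, while (C2) holds exactly when $\alpha>\beta$.

If $\alpha>\beta$, the windows themselves, with their marks, form a thin family: there are $\exp(O(s^{\beta/\alpha}))$ of size $s$. Conversely, under (C2) and for large $n$, some member alive at $n$ has at least half its elements in the window. Thus $|S|\le2s$ and $\max S>k$. Covering $N\le n\le2N$ takes at least a constant times $\exp((\log N)^\beta)$ such members, each of size at most $3(\log N)^\alpha$. Thinness forces $\alpha>\beta$.

**Example 2** Let $k=2\lceil\sqrt{\log n}\,\rceil$. The uniform weights on $[1,k]$ satisfy (C2). Now let $V_n$ instead run cyclically through the $u_S$ with $S\subset[1,k]$ and $|S|=k/2$. This array still satisfies (B3). But if $X\equiv x$ and $Y$ is a fair coin, half of the first $k$ responses agree, so $m_n(x)\in\{0,1\}$ infinitely often. By Theorem 1, (C2) fails.

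**Example 3** Let $V_n$ be uniform on $\{q,2q,\dots,sq\}$, where $s\to\infty$, $sq/\log n\to\infty$ and $sq=o(n)$. In blocks whose weight is bounded below, the cells have length of order $\sqrt{sq/\log n}$. So (C3) holds exactly when $q=O(s/\log n)$. Conditions (A) and (B3) require $q=O(1)$.

We now turn to the theorems, taking $G$ known first. The letter $C$ denotes absolute constants.

**Theorem 1** *The following are equivalent.*

*(a) $m_n^*(x)\to m(x)$ a.s. for every admissible law and every point $x$ of the support of $\mu$ at which $m$ is continuous.*

*(b) (C1) and (C2) hold.*

*Moreover, assume (C1). Take any one admissible law and any one such $x$ for which $\|X-x\|$ has a continuous distribution and $\operatorname{Var}(Y|X)$ is bounded away from $0$. Then $m_n^*(x)\to m(x)$ a.s. if and only if (C2) holds.*

**Proof** Put $g(r)=E(Y_1|D_1=r)$ and $\xi_j=Y_j^*-g(D_j)$. Given all the distances, the $\xi_j$ are independent, centered, and bounded by a constant $B$. As in [2–4], we separate noise from bias:

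$$m_n^*(x)-m(x)=\sum_iV_{ni}\xi_{R_i(n)}+\sum_iV_{ni}\big(g(D_{R_i(n)})-m(x)\big)=J_{1n}+J_{2n}.\tag{3}$$

*Step 1. Sufficiency.* Under (C1), the distance to the $k_n$-th neighbor tends to $0$ a.s. Hence $J_{2n}\to0$ a.s. at a continuity point.

Assume (C2), take $(S,h)\in\mathcal S$ and put $k=\max S$. The times at which $(S,h)$ is alive, if any, form an interval $[n_0,n_1]$ with $k\log(n_1/n_0)\le1$. The list $R_1(n),\dots,R_k(n)$ changes at time $n$ only if observation $n$ enters it, which has probability at most $k/n$. So the expected number of different lists during $[n_0,n_1]$ is at most $2$. Hoeffding's inequality, conditionally on the distances, gives

$$P\Big(\max_{n_0\le n\le n_1}\Big|\frac1{|S|}\sum_{i\in S}\xi_{R_i(n)}\Big|>\varepsilon\Big)\le4\exp\Big(-\frac{\varepsilon^2|S|}{2B^2}\Big).$$

By thinness, a.s. only finitely many of these events occur, and each involves finitely many $n$. Taking convex combinations gives $\limsup|J_{1n}|\le\varepsilon$. Thus

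$$\text{(C2) implies } J_{1n}\to0\ \text{a.s., for every admissible law and every }x.\tag{4}$$

*Step 2. First reductions for necessity.* Fix $\tau>0$ with $G(\tau)<1$. Let $X$ take two values, with $P(X=x)=p$, and let $Y=\tau I(X\ne x)$. Then $Em_n^*(x)\ge\tau V_n(i>2pn)-o(1)$. So (a) gives $V_n(i>2pn)\to0$ for every $p>0$, which is (C1).

It remains to derive (C2) from (C1) and convergence for one law as in the last assertion. For that law $J_{1n}\to0$ a.s., so $E\sup_{n\ge N}|J_{1n}|\to0$. Let $\xi_j'$ be independent copies of the $\xi_j$ given the distances. Then

$$E(|\xi_j-\xi_j'|\,|D_j)\ge\operatorname{Var}(\xi_j|D_j)/B,$$

and this is bounded away from $0$ because $\operatorname{Var}(Y^*|X)\ge\operatorname{Var}(Y|X)$. Symmetrization, Jensen's inequality and the contraction principle now give

$$\eta_N:=E\sup_{n\ge N}\Big|\sum_jW_{nj}e_j\Big|\longrightarrow0,\tag{5}$$

where the $e_j$ are independent random signs, independent of the data.

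Neither (5) nor (C2) is affected by changing $V_n$ by $o(1)$ in $\ell^1$. We may therefore assume that $V_n$ is supported in $[1,n/2]$.

*Step 3. Approximation of level sets.* Let $v$ be a vector with finitely many coordinates, listed in a fixed order so that $v_{(1)}\ge v_{(2)}\ge\cdots$. Let $T_s(v)$ be the set of the first $s$ indices in this order. If $v$ is a probability vector, then

$$v=\sum_s\lambda_s(v)\,u_{T_s(v)},\qquad\lambda_s(v)=s(v_{(s)}-v_{(s+1)}),\qquad\sum_s\lambda_s(v)=1,$$

with a zero appended after the last coordinate. For a family $\mathcal P$ of sets, write $d(T,\mathcal P)=\min_{P\in\mathcal P}|T\triangle P|$.

Let $\mathcal V$ be a finite set of probability vectors of a common finite dimension, and put $\beta=E\max_{v\in\mathcal V}|\sum v_je_j|$. Let $\kappa=2^{-\nu}$ with $\nu\ge0$ an integer. We claim that there are families $\mathcal P_s$, each of at most $2^{\kappa s}$ sets of size $s$, such that

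$$\sum_s\lambda_s(v)\,\frac{d(T_s(v),\mathcal P_s)}{s}\le\frac{C\beta}{\sqrt\kappa}\qquad(v\in\mathcal V).\tag{6}$$

We use the theorem of Bednorz and Latała [12] together with Talagrand's majorizing measure theorem [13]. They provide decompositions $v=v'+v''$ and sets of vectors $F_j$, with $|F_0|=1$ and $|F_j|\le2^{2^j}$, such that for all $v\in\mathcal V$

$$\|v'\|_1\le C\beta,\qquad\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(v'',F_j)\le C\beta .$$

Put $F_j=F_0$ for $j<0$. For $s\in I_b$ let $\mathcal P_s=\{T_s(\pi):\pi\in F_{b-\nu}\}$.

Write $\{v>y\}$ for $\{j:v_j>y\}$, and let $s(y)$ be its size. The left side of (6) equals

$$\int_0^{v_{(1)}}d(\{v>y\},\mathcal P_{s(y)})\,dy .$$

Let $\pi_b\in F_{b-\nu}$ be nearest to $v''$. Let $Q_b$ be the union of all $T_s(v)$ and $T_s(\pi_b)$ with $s\in I_b$, so that $|Q_b|\le2^{b+2}$.

Suppose $s=s(y)\in I_b$. Put $T=\{v>y\}$, $P=T_s(\pi_b)$ and $P'=\{\pi_b>y\}\cap Q_b$. The sets $P,P'$ are nested and $|P|=|T|$, so $|P\triangle P'|\le|T\triangle P'|$. Hence

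$$|T\triangle P|\le2|T\triangle P'|\le2\big|\{v>y\}\triangle\{v''>y\}\big|+2\big|Q_b\cap(\{v''>y\}\triangle\{\pi_b>y\})\big| .$$

Integrating in $y$ and using the Cauchy–Schwarz inequality, we bound the left side of (6) by

$$2\|v'\|_1+4\sum_{b\ge0}2^{b/2}\|v''-\pi_b\|_2\le C2^{\nu/2}\beta .$$

This proves (6).

*Step 4. A prescribed rank cannot follow an observation.* For $n\ne n'$, $i\le n/2$ and $i'\le n'/2$, we have

$$P\big(R_i(n)=R_{i'}(n')\big)\le C\big(\max(i,i')\,|\log(n'/n)|\big)^{-1/2}.\tag{7}$$

To see this, let $n<n'$ and $\rho=n/n'$. The event requires $i\le i'$. The ranks held at time $n'$ by the first $n$ observations form a uniform random $n$-subset of $[1,n']$. So the probability is $\rho P(\chi=i-1)$, where $\chi$ is hypergeometric, with $i'-1$ draws from $n'-1$ objects of which $n-1$ are marked.

The variance formula gives $1+\operatorname{Var}\chi\ge i'\rho(1-\rho)/4$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [14], so its point probabilities are at most $C(1+\operatorname{Var}\chi)^{-1/2}$. The probability in (7) is thus at most $C(i'(1/\rho-1))^{-1/2}$, and $1/\rho-1\ge\log(n'/n)$.

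*Step 5. Reduction to finitely many rows.* We shall prove the following for each $0<\theta\le1/12$:

(∗) If $N$ is large enough and $N'>N$, there is a finite family of marked sets with $\sum e^{-\theta|S|}\le\theta$ for which the distance in (C2) is at most $14\theta$ whenever $N\le n<N'$.

This suffices. Apply (∗) with $\theta=2^{-j}$, $j\ge4$, on consecutive ranges $[N_j,N_{j+1})$. The union of the resulting families is thin and gives (C2).

Fix a power of two $\kappa\le\theta/100$. Let $s_0\ge1/\theta$ be a large integer, depending only on $\theta$ and $\kappa$. Write $S_{ns}=T_s(V_n)$ and $\lambda_{ns}=\lambda_s(V_n)$; these are nonrandom. The corresponding level sets of $(W_{nj})_{j\le N'}$ are $T_{ns}=\{R_i(n):i\in S_{ns}\}$.

For each ordering of $D_1,\dots,D_{N'}$, apply (6) to these vectors with $N\le n<N'$. We obtain random families $\mathcal P_s$ with

$$\sum_s\lambda_{ns}\,E\,d(T_{ns},\mathcal P_s)/s\le C\eta_N/\sqrt\kappa .$$

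Call $(n,s)$ *good* if $s\ge s_0$, $\lambda_{ns}>0$ and $P(d(T_{ns},\mathcal P_s)>\theta s)\le1/4$. Since $\max_iV_{ni}\le\eta_N$, for large $N$ we have

$$\sum_{s:\,(n,s)\text{ not good}}\lambda_{ns}\le s_0\eta_N+\frac{4C\eta_N}{\theta\sqrt\kappa}\le\theta .\tag{8}$$

Now fix $s\ge s_0$ and drop it from the notation. Put $H=\lceil2^{\kappa s}\rceil$ and $\Lambda=H^6$. For good $n$, let $S_n^-$ be $S_n$ without its $\lceil3\theta s\rceil$ largest ranks, and put $c_n=\max S_n^-$.

*Step 6. The good times lie near few points.* Put $\Delta(n,n')=\max(c_n,c_{n'})|\log(n/n')|$. Suppose $c_n\ge c_{n'}$ and $|T_n\triangle T_{n'}|\le2\theta s$. Then $R_i(n)=R_{i'}(n')$ for some $i\in S_n\setminus S_n^-$ and $i'\in S_{n'}$. By (7), this has probability at most $Cs^2\Delta(n,n')^{-1/2}$.

Suppose there were $2H+1$ good times with all mutual values $\Delta\ge\Lambda$. With probability at least $1/2$, at least $H+1$ of their sets $T_n$ are within $\theta s$ of $\mathcal P_s$. Two of these are then within $\theta s$ of the same member. Hence

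$$1/2\le(2H+1)^2Cs^2H^{-3},$$

which is false when $s_0$ is large.

A maximal set of good times with mutual values $\Delta\ge\Lambda$ therefore has at most $2H$ elements $n'$. Every good $n$ satisfies $c_n|\log(n/n')|\le\Lambda$ for one of them. Let $\mathcal A$ consist of the integers $\lceil2^ln'\rceil$ with $l$ an integer and $|l|\le2\Lambda$. Then $|\mathcal A|\le10H\Lambda$, and every good $n$ has an $a_n\in\mathcal A$ with

$$n/2\le a_n\le2n,\qquad c_n|\log(n/a_n)|\le\Lambda .\tag{9}$$

Indeed, take $a_n=n'$ if $n/2\le n'\le2n$. Otherwise choose $l$ with $n/2<2^ln'\le n$.

*Step 7. The sets $S_n^-$ lie near few sets.* For all $j$ and $n$ put $r_n(j)=|\{l\le n:D_l\le D_j\}|$. For $P\in\mathcal P_s$ and $z\in P$ put $P^z=\{j\in P:D_j\le D_z\}$. For fixed data, as $n$ varies, the image $r_n(P^z)$ is determined by the single number $r_n(z)$. This is because the image can change only when $r_n(z)$ increases.

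Let $\mathcal R$ be the random family of all images $r_n(P^z)$ for which $|r_n(z)-r_a(z)|\le8\Lambda$ for some $a\in\mathcal A$. Then always

$$|\mathcal R|\le Hs\,|\mathcal A|\,(16\Lambda+1)\le170\,sH^{14}.$$

Fix a good $n$, and let $D^*$ be the distance of the neighbor of rank $c_n$ at time $n$. Count the indices $l$ with $\min(n,a_n)<l\le\max(n,a_n)$ and $D_l\le D^*$. By (9), the expected count is at most $c_n|n-a_n|/n\le2\Lambda$. So, with probability at least $1/2$, the count is at most $8\Lambda$ and some $P\in\mathcal P_s$ has $|P\triangle T_n|\le\theta s$.

On this event let $z$ be the farthest element of $P$ with $D_z\le D^*$. It exists because $|S_n^-|>\theta s$. Then $r_n(P^z)\in\mathcal R$. Also, $P^z$ differs in at most $\theta s$ elements from $\{j\in T_n:D_j\le D^*\}$, whose image under $r_n$ is $S_n^-$. Thus

$$P\big(d(S_n^-,\mathcal R)\le\theta s\big)\ge1/2 .$$

Choose among the sets $S_n^-$, $n$ good, a maximal family $\mathcal F$ whose mutual symmetric differences exceed $2\theta s$. This family is nonrandom. No two of its members are within $\theta s$ of the same member of $\mathcal R$. Taking expectations gives $|\mathcal F|\le340\,sH^{14}$.

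*Step 8. The marked sets.* For good $n$ choose $F\in\mathcal F$ with $|F\triangle S_n^-|\le2\theta s$, and put

$$S=F\cap[1,c_n],\qquad h=\lfloor(\max S)\log n\rfloor .$$

Then $|S\triangle S_n|\le6\theta s$, so $|S|\ge s/2$ and $\|u_S-u_{S_n}\|_1\le12\theta$. The pair $(S,h)$ is alive at $n$.

The set $S$ is an initial part of $F$, and by (9) the mark $h$ is within $\Lambda+1$ of $(\max S)\log a_n$. For large $s_0$, the number of pairs obtained in this way is therefore at most

$$|\mathcal F|\,s\,|\mathcal A|\,(2\Lambda+3)\le Cs^2H^{27}\le e^{\theta s/4}.$$

Collect these pairs over all $s\ge s_0$. The resulting family is finite, and

$$\sum e^{-\theta|S|}\le\sum_{s\ge s_0}e^{-\theta s/4}\le\theta .$$

In $V_n=\sum_s\lambda_{ns}u_{S_{ns}}$, delete the terms that are not good, renormalize, and replace each remaining $u_{S_{ns}}$ by its $u_S$. By (8) the total change is at most $2\theta+12\theta$. This proves (∗) and the theorem. ∎

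We next drop the continuity of $m$. A point $x$ of the support is a *Lebesgue point* if $E(|m(X)-m(x)|\;|\;\|X-x\|\le r)\to0$ as $r\downarrow0$. By the Besicovitch differentiation theorem, $\mu$-almost every point is one. For nonrandom weights, the next theorem contains the theorem of [3] and Theorem 1 of [4]. It also shows that their assumption on $\sum V_{ni}^2$ can be omitted.

**Theorem 2** *Conditions (C1), (C3) and (C4) hold if and only if*

$$P(|m_n^*(x)-m(x)|>\varepsilon)=O(n^{-r})\quad\text{for all }\varepsilon,r>0\tag{10}$$

*at every Lebesgue point of every admissible law.*

**Proof** Put $L=\log n$, and write $w_b,\ell$ for $w_{nb},\ell_{nb}$. When $2^b\ge2L$, group the cells of $I_b$ into consecutive *segments* of $\ell$ cells each. Their number $N_b=2^b/\ell^2$ satisfies

$$1+w_bL\le N_b<4(1+w_bL).\tag{11}$$

Represent $D_j=F^{-1}(U_j)$, where $F$ is the distribution function of $D_1$ and the $U_j$ are i.i.d. uniform, with order statistics $U_{i:n}$. Put $f(u)=|g(F^{-1}(u))-m(x)|/\tau$. At a Lebesgue point,

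$$0\le f\le1,\qquad\int_0^uf=o(u),\qquad|J_{2n}|\le\tau\sum_iV_{ni}f(U_{i:n}).$$

Ties cause no difficulty. Across a jump of $F$, the integral interpolates linearly between its values for an open and a closed ball.

*Step 1. An exponential bound for the bias.* This step uses only (C1) and (C3). Given $\varepsilon$, choose $K$ so that $C_n(1/K)\le\varepsilon$ for large $n$. Delete from $V_n$ the blocks with $2^b>k_n$. Delete also the cells of $I_b$ with weight above $Kw_b\ell2^{-b}$; these form at most a fraction $1/K$ of its cells. The remaining vector $v$ has $\|V_n-v\|_1\le2\varepsilon$ for large $n$.

We claim that for each $r$, if $M$ is large enough, then for all large $n$

$$P\Big(\sum_{b:\,2^b\ge ML}\ \sum_{i\in I_b}v_if(U_{i:n})>\varepsilon\Big)\le n^{-r}.\tag{12}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. For $k\le n/2$, the density of $(nU_{i:n})_{i\le k}$ relative to that of $(\Gamma_i)_{i\le k}$ is

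$$\frac{n!}{(n-k)!\,n^k}\Big(1-\frac yn\Big)_+^{n-k}e^{y},$$

where $y$ is the last coordinate. It is largest at $y=k$, where Stirling's formula bounds it by $\sqrt{n/(n-k)}\le\sqrt2$. At the cost of this factor we replace $f(U_{i:n})$ by $f_n(\Gamma_i)$. Here $f_n(y)=f(y/n)$ for $y<n$, and $f_n(y)=0$ otherwise.

In the blocks concerned, $\ell^2\ge M/8$. For a segment $\sigma=\{i_0+1,\dots,i_0+\ell^2\}$ of $I_b$ put

$$a_\sigma=w_b/N_b,\qquad\zeta_\sigma=\sum_{i\in\sigma}v_if_n(\Gamma_i).$$

Then $a_\sigma\le1/L$ and $\sum a_\sigma\le1$. Each cell of $\sigma$ has $v$-weight at most $Ka_\sigma/\ell$, so $\zeta_\sigma\le Ka_\sigma$.

Fix a small $\alpha\in(0,1)$. Call $\sigma$ *regular* if $\ell^2/2\le\Gamma_{i_0+\ell^2}-\Gamma_{i_0}\le2\ell^2$. Call it *dense* if the integral of $f_n$ over $[\Gamma_{i_0},\Gamma_{i_0}+2\ell^2]$ exceeds $\alpha\ell^2$. Put $\zeta_\sigma'=0$ if $\sigma$ is both regular and dense, and $\zeta'_\sigma=\zeta_\sigma$ otherwise.

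For large $M$, except with probability $\sum_{i\ge ML}(2/e)^i\le n^{-r-1}$, we have $\Gamma_i\le2i$ for all $i\ge ML$. On this event, the intervals $[\Gamma_{i_0},\Gamma_{i_0}+2\ell^2]$ of the regular segments of $I_b$ lie in $[0,6\cdot2^b]$ and cover each point at most five times. The number of regular dense segments of $I_b$ is then at most

$$\frac5{\alpha\ell^2}\int_0^{6\cdot2^b}f_n=o(N_b),$$

uniformly for $2^b\le k_n$. Hence $\sum(\zeta_\sigma-\zeta'_\sigma)\le\varepsilon/2$ for large $n$.

Next we show that

$$E(\zeta'_\sigma\,|\,\Gamma_1,\dots,\Gamma_{i_0})\le5K(\sqrt\alpha+1/\ell)\,a_\sigma .\tag{13}$$

By Chebyshev's inequality, the event that $\sigma$ is not regular contributes at most $4Ka_\sigma/\ell^2$. If $\sigma$ is dense there is no other contribution, so suppose it is not. Its first $\lceil\alpha\ell\rceil$ cells contribute at most $K(\alpha+1/\ell)a_\sigma$.

For the other cells, use the density $\psi_j(y)=e^{-y}y^{j-1}/(j-1)!$ of $\Gamma_{i_0+j}-\Gamma_{i_0}$. As a sequence in $j$ it is unimodal with sum $1$. In these cells it is at most $j^{-1/2}\le1/(\sqrt\alpha\,\ell)$. Apart from at most three cells around the mode, its maximum on a cell is at most its average on the adjacent cell toward the mode. So the sum of its maxima over these cells is at most $4/(\sqrt\alpha\,\ell)$. Summing over their ranks gives

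$$\sum_jv_{i_0+j}\psi_j(y)\le\frac{4Ka_\sigma}{\sqrt\alpha\,\ell^2}.$$

Integration against $f_n(\Gamma_{i_0}+y)$ over $0\le y\le2\ell^2$ gives at most $4K\sqrt\alpha\,a_\sigma$. This proves (13).

Put $\rho=2(r+2)/\varepsilon$. Since $L\zeta'_\sigma\le K$, we have $e^{\rho L\zeta_\sigma'}\le1+\rho e^{\rho K}L\zeta_\sigma'$. For small $\alpha$ and large $M$, (13) bounds the conditional expectation of this quantity by $e^{La_\sigma}$. Successive conditioning gives $E\exp(\rho L\sum\zeta'_\sigma)\le n$. Hence $P(\sum\zeta_\sigma'>\varepsilon/2)\le n^{-r-1}$, and (12) follows.

*Step 2. Sufficiency.* By (C4), the blocks with $2^b<ML$ have weight $o(1)$. On the others, $v_i\le K\sqrt{8/M}/L$, so the sum of their $v_i^2$ obeys the same bound. For large $M$, Hoeffding's inequality shows that their part of the noise exceeds $\varepsilon$ in absolute value with probability $O(n^{-r})$. Their part of the bias is controlled by (12). The deleted weights contribute at most $2(B+\tau)\varepsilon$. This gives (10).

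*Step 3. Necessity.* Condition (C1) follows as in Theorem 1. Since $m_n^*$ is bounded, the following is enough to contradict (10): for infinitely many $n$, there is an event of probability at least a fixed negative power of $n$, given which the mean of $m_n^*(x)-m(x)$ is bounded away from $0$.

If (C4) fails for some $M$, take $X\equiv x$ and let $Y$ be $0$ or $\tau$ with equal probabilities. The event that $Y_i=\tau$ for all $i\le ML$ has the required properties.

Now suppose that (C1) and (C4) hold but (C3) fails. Then there are $c>0$ and times $n=n_j\to\infty$, each with a union $E$ of cells such that $V_n(E)\ge c$ and $E$ contains at most a fraction $2^{-j}$ of each block. We may keep only blocks with $2L\le2^b\le n/2$.

Put $\Delta_i=(n+1)U_{i:n}-i$ and $\Delta_0=0$, so that $E(\Delta_i-\Delta_{i'})^2\le|i-i'|$. For a segment $\sigma$ starting at $i_0+1$, define $q_\sigma=\lfloor\Delta_{i_0}/\ell\rfloor$ if $w_bL\ge1$, and $q_\sigma=0$ otherwise. By (11), in both cases $E|\Delta_i-q_\sigma\ell|\le4\ell$ for $i\in\sigma$.

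Let $E'$ be the set of $i\in E$ for which $y=(n+1)U_{i:n}$ satisfies

$$|y-i-q_\sigma\ell|\le100\ell,\qquad|y-i|\le i/2,\tag{14}$$

where $\sigma$ is the segment containing $i$. For large $n$, each $i$ fails this test with probability at most $1/25+4/i\le1/8$. Thus $P(V_n(E')\ge c/2)\ge3/4$.

By (11), the blocks with $w_bL\ge1$ contain at most $8L$ segments in all. Encode $q=(q_\sigma)$ by its first value and its successive differences in each such block. The expected $\ell^1$ norm of this code is at most $\sum(\sqrt{N_b}+1+2N_b)\le32L$. So, with probability at least $3/4$, the norm is at most $128L$. There are at most $2^{144L}\le n^{100}$ such codes. Hence some fixed $q^*$ satisfies

$$P\big(q=q^*,\ V_n(E')\ge c/2\big)\ge n^{-100}/2 .\tag{15}$$

Let $A_j$ be the set of all $y/(n+1)$ such that (14) holds with $q=q^*$ for some $i\in E$. The block $I_b$ contributes values $y\ge2^{b-1}$ of total length at most $201\cdot2^{b-j}$. Therefore $A_j$ is bounded away from $0$, and $A_j\cap(0,u)$ has length at most $804\cdot2^{-j}u$ for all $u$. It follows that $A=\bigcup A_j$ has density zero at $0$.

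Let $X$ be uniform on a segment of length one with endpoint $x$, and let $Y=\tau I(\|X-x\|\in A)$. Then $x$ is a Lebesgue point with $m(x)=0$. Given the event in (15), $m_n^*(x)$ has mean at least $\tau c/2$. This contradicts (10). ∎

Condition (C4) is not needed for almost sure convergence. Under (C3), the exact requirement is again (C2).

**Theorem 3** *Assume (C3). Then the following are equivalent.*

*(a) For every admissible law, $m_n^*(x)\to m(x)$ a.s. at every Lebesgue point.*

*(b) For every admissible law, $m_n^*(x)\to m(x)$ a.s. for $\mu$-almost every $x$.*

*(c) (C1) and (C2) hold.*

**Proof** Clearly (a) implies (b). Assume (b). The two-point law in the proof of Theorem 1 gives (C1). Now take $X$ uniform on a cube and $Y$ nondegenerate and independent of $X$. The last assertion of Theorem 1 gives (C2).

Assume (c). By (4), it suffices to prove that $\sum V_{ni}f(U_{i:n})\to0$ a.s. Take $\varepsilon,K,v,M$ as in (12), with $r=2$. By the Borel–Cantelli lemma, the blocks with $2^b\ge ML$ eventually contribute at most $\varepsilon$ to $\sum v_if(U_{i:n})$.

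Consider the blocks with $2^b<ML$, and put $M'=\max(1,2M/\varepsilon)$. Those with $2^b>M'w_bL$ have total weight at most $\varepsilon$. In the others $\ell^2\le M'$, so

$$v_i\le K\sqrt{M'}\,w_b2^{-b}\qquad(i\in I_b).\tag{16}$$

For large $a$, let $s_a$ be the least size of a member of $\mathcal S$ alive at some $n\in I_a$. Each member is alive for at most three values of $a$. Hence $\sum_ae^{-\theta s_a}<\infty$ for all $\theta>0$. By (C2), $V_n(i\le\varepsilon s_a)\le\varepsilon+o(1)$ for $n\in I_a$.

In view of (16), it remains to show that

$$\Xi_{ab}=\max_{n\in I_a}2^{-b}\sum_{i<2^{b+1}}f(U_{i:n})$$

tends to $0$ a.s. as $a\to\infty$, uniformly over $\varepsilon s_a/2<2^b<M(a+1)$.

Put $u=2^{b+2-a}$. Except with probability $\exp(-2^{b-1})$, at least $2^{b+1}$ of $U_1,\dots,U_{2^a}$ lie below $u$. In that case

$$2^b\Xi_{ab}\le\sum_{j\le2^{a+1}}f(U_j)I(U_j\le u).$$

The right side is a sum of independent variables in $[0,1]$ with total mean $o(2^b)$, uniformly in $b$. Chernoff's bound gives $P(\Xi_{ab}>\theta)\le2\exp(-\theta2^{b-1})$ for $0<\theta<1$ and large $a$. The sum over $b$ is $O(e^{-\theta\varepsilon s_a/4})$, which is summable in $a$.

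Thus $\limsup\sum V_{ni}f(U_{i:n})\le5\varepsilon$ a.s., and $\varepsilon$ is arbitrary. ∎

The assumption (C3) cannot simply be removed. Let $V_n$ be uniform on the $\lfloor n^{1/4}\rfloor$ ranks following $\lfloor\sqrt n\rfloor$. Then (C1) and (C2) hold. The set $A=\bigcup_j\{u:|2^ju-1|<1/j\}$ has density zero at $0$. For the law built from $A$ as at the end of the proof of Theorem 2, $m(x)=0$ but $m_n^*(x)\to\tau$ in probability along $n=4^j$.

Finally, suppose that $G$ is unknown. We use the plug-in construction of [4]. Let $\tau$ be the essential supremum of $Y$, and assume, as there, that $\gamma=G(\tau)<1$ is known. Let $\hat G_n$ be the Kaplan–Meier estimate of $G$, and put $\tilde G_n=\min(\hat G_n,\gamma)$ on $[0,\tau]$. Define $\hat Y_i^*$ and $\hat m_n^*$ by using $\varphi_j(\cdot,\tilde G_n)$ in place of $\varphi_j=\varphi_j(\cdot,G)$.

**Theorem 4** *Suppose that $\gamma$ is known and that the transformation has Zheng's continuity property: whenever $G(\tau)<1$ and $G'\to G$ uniformly on $[0,\tau]$, we have $\varphi_j(\cdot,G')\to\varphi_j(\cdot,G)$ uniformly on $[0,\tau]$ for $j=1,2$. Then Theorems 1–3 hold with $\hat m_n^*$ in place of $m_n^*$.*

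**Proof** The case $\tau=0$ is trivial. Otherwise, given $\eta>0$, choose $T<\tau$ with $\gamma-G(T)<\eta$. The inequality of Bitouzé, Laurent and Massart [15] states that

$$P\Big(\sqrt n\,\sup_yP(Y>y)\,|\hat G_n(y)-G(y)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+C\lambda}.$$

Since $P(Y>T)>0$, we have $|\hat G_n-G|\le\eta$ on $[0,T]$, except with exponentially small probability. By monotonicity, $|\tilde G_n-G|\le2\eta$ on $[0,\tau]$ on the same event.

The continuity property now shows that $P(\max_{i\le n}|\hat Y_i^*-Y_i^*|>\varepsilon)$ is exponentially small in $n$ for each $\varepsilon>0$. The same then holds for $P(|\hat m_n^*(x)-m_n^*(x)|>\varepsilon)$. So almost sure convergence, and likewise (10), holds for one estimate exactly when it holds for the other. ∎
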